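\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[title, titletoc]{appendix}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\bx{\mathbf x}
\def\bz{\mathbf z}
\def\bm{\mathbf m}
\def\bmu{\boldsymbol \mu}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\RR{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Overlapping Sliced Inverse Regression up to the Critical Dimension and the Critical Number of Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Yu and Wu proved that the eigenvalues and directions of overlapping sliced inverse regression (OSIR) have a linear expansion with remainder $o_P(n^{-1/2})$ when the dimension $p$ and the number of slices $H$ are fixed. We determine how fast $p$ and $H$ can grow, at every overlapping level $L$ and without any smoothness of the inverse regression curve. For sub-Gaussian predictors and slices of comparable probability, a corrected OSIR has the same expansion whenever $p=o(n)$ and $H/(L+1)\le cn/\log n$. Four moments and a leverage condition can replace sub-Gaussianity. No estimator can relax the order of either bound. In particular, when $H/(L+1)$ is of larger order than $n/\log n$, the leading eigenvalue cannot be estimated uniformly at any polynomial rate. Without the correction, both thresholds are at $\sqrt n$.
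\end{abstract}

\section{Introduction}
\label{sec:intro}

Many regression problems have a predictor $\bx\in\RR^p$ whose dimension is not small compared with the sample size $n$. Supervised dimension reduction treats them through the semiparametric model
\begin{equation}\label{model}
y=f_0(\beta_1^\top\bx,\ldots,\beta_K^\top\bx,\epsilon),
\end{equation}
where $f_0$ is unknown and $\epsilon$ is independent of $\bx$. The span of the $\beta_k$ is the effective dimension reduction (EDR) space. Sliced inverse regression (SIR) \cite{Li} estimates it from the means of $\bx$ on $H$ slices of the response. Overlapping SIR (OSIR), due to Zhang, Yu and Wu \cite{ZYW}, uses bundles of $L+1$ adjacent slices instead. The main theorem of \cite{ZYW} says that the error of each OSIR eigenvalue and direction is an average of independent terms plus $o_P(n^{-1/2})$. It is proved for fixed $p$, fixed slices and $L=1$.

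Earlier work on growing $H$ and $p$ concerns SIR and its relatives. For fixed $p$, asymptotic normality with very small slices was obtained in \cite{HC,ZN} under smoothness and tail conditions on the curve $\bE(\bx|y)$. Diverging dimension was studied in \cite{ZMP}, and cumulative slicing estimation (CUME) was shown in \cite{ZZF} to be asymptotically normal for $p=o(\sqrt n)$. Consistency holds in the wider range $p=o(n)$ \cite{LZL,WYZ}, and minimax rates are known \cite{HTL}, but these results give no linear expansion.

In this paper we find the range of $(p,H,L)$ in which the conclusion of \cite{ZYW} can be achieved. For sub-Gaussian predictors and slices of comparable probability, the answer is as follows. OSIR itself has the expansion when $p$ and $H/(L+1)$ are $o(\sqrt n)$, and in general not beyond. A corrected OSIR has it, with the same influence functions, when
$$p=o(n)\qquad\text{and}\qquad \frac H{L+1}\le \frac{cn}{\log n}.$$
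The two quantities may be this large simultaneously, and each bound is of optimal order among all estimators. The key step is an identity which splits the eigenvalue problem into a part with many predictors and a part with many slices.

Section \ref{sec:osir} recalls OSIR. Section \ref{sec:correct} describes the correction and states the upper and lower bounds. Section \ref{sec:connect} compares them with earlier work and gives the origins of our tools. Section \ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

\section{Overlapping Sliced Inverse Regression}
\label{sec:osir}

Let $(\bx_i,y_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(\bx,y)$, where $\bx$ has mean $\bmu$ and invertible covariance matrix $\Sigma$. The slices $s_1,\ldots,s_H$ are consecutive intervals which partition $\RR$ and have probabilities $p_h>0$. As in the consistency proof of \cite{ZYW}, they are nonrandom.

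Fix $0\le L\le H-1$ and write $\ell=L+1$. The bundles are the sets $b=s_h\cup\cdots\cup s_{h+L}$, $1-L\le h\le H$, where slices with an index outside $1,\ldots,H$ are empty. Every $y$ belongs to exactly $\ell$ bundles. Put
$$P_b=\bP(y\in b),\qquad \pi_b=P_b/\ell,\qquad \bm_b=\bE(\bx|y\in b)-\bmu .$$
If bundle $b$ contains $n_b$ observations with mean $\bar\bx_b$, the population and sample OSIR matrices are
$$\Gamma=\sum_b\pi_b\bm_b\bm_b^\top,\qquad
\hat\Gamma=\sum_b\frac{n_b}{n\ell}(\bar\bx_b-\bar\bx)(\bar\bx_b-\bar\bx)^\top .$$
They are denoted $\Gamma_H^{(L)}$ and $\hat\Gamma_H^{(L)}$ in \cite{ZYW}. The case $L=0$ is SIR.

From now on $(\lambda_k,\beta_k)$, $k=1,\ldots,p$, are the solutions of $\Gamma\beta=\lambda\Sigma\beta$, with decreasing eigenvalues and $\Sigma$-orthonormal eigenvectors. The OSIR estimates $(\hat\lambda_k,\hat\beta_k)$ are defined in the same way from $\hat\Gamma$ and the sample covariance matrix $\hat\Sigma$. All sample covariances are divided by the number of observations. Under \eqref{model} and the linear conditional mean condition, which are the standing assumptions of \cite{Li,ZYW}, $\Gamma$ has rank at most $K$. If the rank is $K$, the columns of $B=(\beta_1,\ldots,\beta_K)$ span the EDR space. We write $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K)$.

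The fineness of a slicing scheme will be measured by
$$N=n(L+1)\min_h p_h ,$$
a lower bound for the expected number of observations in a bundle of full length. For slices of comparable probability, $N$ is of order $n(L+1)/H$.

\section{Refinement by bias correction}
\label{sec:correct}

OSIR has two biases. Inverting $\hat\Sigma$ causes one of order $p/n$, and squaring noisy bundle means causes one of order $1/N$. In the eigenvalue problem they interact at all orders. We therefore use OSIR as a starting point and rebuild the eigenvalue problem from pieces which each involve at most one of the biases.

Split the data into three parts of sizes $n_0$, $n_0$ and $n'=n-2n_0$, where $n_0=o(n)$. Run OSIR on the first part. Let $\tilde B$ contain its $K$ leading directions, let $\tilde\bmu$ be its sample mean, and set
$$t=\tilde B^\top(\bx-\tilde\bmu)\in\RR^K .$$
On the second part, let $\gamma_b$ be the mean of $t$ in bundle $b$, with $\gamma_b=0$ for an empty bundle, and set
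$$g=g(y)=\frac1\ell\sum_{b\ni y}\gamma_b\in\RR^K .$$

All remaining quantities are computed from the third part. Let $\hat M$ be the sample version of $\Cov(t,g)$. Let
\begin{equation}\label{Ghat}
\hat G=\frac1{n'\ell}\sum_{b:\,n_b\ge2}\ \frac1{n_b-1}\sum_{i\ne j:\ y_i,y_j\in b}t_it_j^\top-\bar t\,\bar t^\top ,
\end{equation}
which is an OSIR matrix for $t$ in which no observation is paired with itself. Next, put $\bz_i=(1,\bx_i^\top)^\top$ and find weights $w_i\in[1,2]$ such that
\begin{equation}\label{weights}
w_i=1+w_i^2\,\bz_i^\top\Big(\sum_jw_j\bz_j\bz_j^\top\Big)^{-1}\bz_i\qquad\text{for all }i.
\end{equation}
If the ordinary leverages are at most $1/16$, the solution is unique, and iteration of \eqref{weights} from $w\equiv1$ converges to it geometrically (Lemma \ref{lem:weights}). Regress $g_i$ on $\bz_i$ by least squares with these weights. Let $\hat F$ be the $p\times K$ matrix of slopes, let $\hat e_i$ be the residuals, and put
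$$\hat Q=\frac1{n'}\sum_i(g_i-\bar g)(g_i-\bar g)^\top-\frac1{n'}\sum_iw_i\hat e_i\hat e_i^\top .$$
Finally, solve the $K\times K$ problem
\begin{equation}\label{small}
\hat M^{-1}\hat G\hat M^{-\top}\hat Q\,v_k=\check\lambda_kv_k,\qquad v_k^\top\hat Qv_k=1,\qquad \check\beta_k=\hat Fv_k ,
\end{equation}
with the $\check\lambda_k$ in decreasing order. We call $(\check\lambda_k,\check\beta_k)$ the corrected OSIR estimates. If a leverage exceeds $1/16$ or \eqref{small} has no solution, return the OSIR estimates. Under our conditions this has probability tending to zero.

\subsection{The correction separates the two biases}
\label{sec:separate}

Regard the functions $t$ and $g$ as fixed. The four statistics in \eqref{small} estimate
$$G=\tilde B^\top\Gamma\tilde B,\qquad M=\Cov(t,g),\qquad F=\Sigma^{-1}\Cov(\bx,g),\qquad Q=F^\top\Sigma F .$$

\begin{proposition}\label{prop:identity}
Suppose that $\Gamma$ has rank $K$. Let $\tilde B$ be any $p\times K$ matrix, and let $g$ be any $\RR^K$-valued function which is constant on each slice. If $M$ is invertible, then $M^{-1}GM^{-\top}Q$ has eigenvalues $\lambda_1,\ldots,\lambda_K$, with eigenvectors satisfying $v_k^\top Qv_k=1$ and $Fv_k=\beta_k$.
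\end{proposition}

See Appendix \ref{app:identity} for the proof. Because the identity is exact, errors in $t$ and $g$ cause no bias, however slowly they vanish. Moreover, $G$ involves many slices but only $K$ predictors, while $F$ and $Q$ involve many predictors but only $K$ responses.

\subsection{The $\sqrt n$ consistency}
\label{sec:consistency}

The distribution, $p$, the slices and $L$ may all depend on $n$. The numbers $K$, $\kappa$ and $c_0>0$ below do not.
\begin{enumerate}
\item[(A1)] $\bE\{a^\top(\bx-\bmu)\}^4\le\kappa(a^\top\Sigma a)^2$ for all $a$. The matrix $\Gamma$ has rank $K$, and $\lambda_k-\lambda_{k+1}\ge c_0$ for $k\le K$, where $\lambda_{K+1}=0$.
\item[(A2)] There is a sequence $\delta_n\to0$ such that $p\le\delta_nn$ and
$$n\,\bP\{(\bx-\bmu)^\top\Sigma^{-1}(\bx-\bmu)>\delta_nn\}\to0 .$$
\item[(A3)] $N\ge\log n$.
\end{enumerate}
Condition (A2) makes the largest leverage vanish. If $\Sigma^{-1/2}(\bx-\bmu)$ is uniformly sub-Gaussian, it is equivalent to $p=o(n)$, with $\delta_n=C(p+\log n)/n$. Under (A1) alone it holds whenever $p=o(\sqrt n)$, by Markov's inequality. Thus the three conditions hold for fixed slices and a fixed distribution with four moments and $K$ simple nonzero eigenvalues.

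To write the influence functions, define
$$\bm(y)=\frac1\ell\sum_{b\ni y}\bm_b,\qquad V(y)=\frac1\ell\sum_{b\ni y}\bm_b\bm_b^\top,$$
$$\Psi_k=\bm(y)(\bx-\bmu)^\top+(\bx-\bmu)\bm(y)^\top-V(y)-\lambda_k(\bx-\bmu)(\bx-\bmu)^\top,$$
and
$$\xi_k(\bx,y)=\beta_k^\top\Psi_k\beta_k,\qquad
\Upsilon_k(\bx,y)=\sum_{j\ne k}\frac{\beta_j^\top\Psi_k\beta_k}{\lambda_k-\lambda_j}\,\beta_j-\frac{\{\beta_k^\top(\bx-\bmu)\}^2-1}2\,\beta_k .$$
The sum is over $1\le j\le p$. Both functions have mean zero, since $\bE\Psi_k=\Gamma-\lambda_k\Sigma$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and choose $n_0=o(n)$ with $\delta_n+1/\log n=o(n_0/n)$. Let $k\le K$, and let $a=a_n$ be nonrandom with $a^\top\Sigma^{-1}a\le1$. With the sign chosen so that $\check\beta_k^\top\Sigma\beta_k\ge0$,
\begin{align}
\check\lambda_k&=\lambda_k+\frac1n\sum_{i=1}^n\xi_k(\bx_i,y_i)+o_P(n^{-1/2}),\label{exp1}\\
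a^\top\check\beta_k&=a^\top\beta_k+\frac1n\sum_{i=1}^na^\top\Upsilon_k(\bx_i,y_i)+o_P(n^{-1/2}).\label{exp2}
\end{align}
Moreover, $\Sigma^{1/2}(\check\beta_k-\beta_k)$ has Euclidean norm $O_P(\sqrt{p/n})$.
\end{theorem}

In the sub-Gaussian case one can take $n_0\asymp n(p/n+1/\log n)^{1/2}$. The summands in \eqref{exp1} and \eqref{exp2} have bounded variances, so both estimates are $\sqrt n$-consistent. If the moment bound in (A1) holds for some exponent larger than four, and the variance of the summand stays away from zero, Lyapunov's theorem gives asymptotic normality.

For the uncorrected algorithm we obtain the exact order of the remainder.

\begin{theorem}\label{thm:plain}
Under (A1)--(A3), the OSIR estimates $\hat\lambda_k$ and $a^\top\hat\beta_k$ satisfy \eqref{exp1} and \eqref{exp2} with $o_P(n^{-1/2})$ replaced by $O_P(p/n+1/N)$.
\end{theorem}

For fixed $p$ and fixed slices this recovers the theorem of \cite{ZYW}, with remainder $O_P(1/n)$. It also shows that the correction costs nothing to first order. Both theorems are proved in Appendix \ref{app:consistency}, which ends with examples in which the orders $p/n$ and $1/N$ are attained.

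\subsection{Limits of the $\sqrt n$ consistency}
\label{sec:limits}

If every $p_h\ge1/(2H)$, then (A3) holds for $H/(L+1)\le n/(2\log n)$. The logarithm is needed by every estimator, and so is the condition $p=o(n)$.

\begin{theorem}\label{thm:lower}
(a) For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. Suppose that $H/(L+1)\ge C_\varepsilon n/\log n$. Let $\mathcal P_n$ be the class of distributions with $p=K=1$, $x$ uniform on $\{-1,1\}$, $\lambda_1\ge1/480$, and $\frac1{2H}\le p_h\le\frac3{2H}$ for all $h$. Then
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\bP\in\mathcal P_n}\bP\big(|T_n-\lambda_1|\ge n^{-\varepsilon}\big)\ge\frac12 ,$$
where the infimum is over all estimators.

(b) Suppose that $\liminf p/n>0$, $H=2$ and $L\in\{0,1\}$. There are a contrast $a$ and a class of uniformly sub-Gaussian distributions satisfying \eqref{model}, the linear conditional mean condition and (A1), such that no estimator satisfies \eqref{exp2} along every sequence of distributions from the class.
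\end{theorem}

The proof is in Appendix \ref{app:lower}. By Theorems \ref{thm:main} and \ref{thm:lower}(a), the critical number of slices is of order $(L+1)n/\log n$. So overlapping at level $L$ raises the number of usable slices by a factor of order exactly $L+1$.

\section{Connections with existing methods}
\label{sec:connect}

The results of \cite{HC,ZN} allow a bounded number of observations per slice. They do not conflict with Theorem \ref{thm:lower}(a), because they concern a fixed distribution with a smooth inverse regression curve. For $L=0$, the divisor $n_b-1$ in \eqref{Ghat} corresponds to the unbiased within-slice covariance used in those papers. In growing dimension, the error bound of \cite{LZL} for the SIR matrix tends to zero when $H\to\infty$ and $H^2p=o(n)$, under a stability condition on the curve. Their target is $\Cov\{\bE(\bx|y)\}$, while ours, as in \cite{ZYW}, is $\Gamma$.

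It was observed in \cite{ZYW} that $L=H-1$ gives a form of cumulative slicing. With slices of equal probability this choice has $N=n$ for every $H$. Theorem \ref{thm:plain} then gives the range $p=o(\sqrt n)$ known for CUME \cite{ZZF}, and Theorem \ref{thm:main} extends it to $p=o(n)$.

The closest work on bias correction concerns least squares without a linear model. A linear expansion was obtained for $p$ up to about $n^{2/3}$ in \cite{CKR}, and for $p\log^2n=o(n)$ in \cite{CK}. The latter paper treats general smooth functionals, and its regression result needs four moments but no analogue of (A2). That result concerns a single response, whereas an OSIR eigenvalue depends on up to $H+L$ bundle indicators.

Several of our tools have precedents. The use of regression on a transformed response to obtain SIR directions goes back to \cite{ChenLi}. Proposition \ref{prop:identity} is in the spirit of the Nystr\"om reconstruction of a low rank matrix \cite{WS}. Leverage-based rescaling is used in \cite{Niu1,Niu2} to reduce inversion bias when rows are sampled from a known matrix; the weights \eqref{weights} are a self-consistent version computed from the sample alone. Theorem \ref{thm:lower}(a) uses the moment matching method of \cite{LNS,WuYang}, which was applied in \cite{Zeng} to a related problem with many discrete covariate values.

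\section{Conclusions and Discussions}
\label{sec:conclusion}

The linear expansion of OSIR can be achieved for dimension $o(n)$ and up to order $(L+1)n/\log n$ slices at the same time, and neither order can be improved. The correction needs one weighted regression and one $K\times K$ eigenvalue problem in addition to OSIR.

We have not determined the best constant in front of $n/\log n$, nor whether (A2) can be reduced to $p=o(n)$ under four moments alone. Our slices are nonrandom. Cutting at sample quantiles can change the influence functions even in fixed dimension \cite{Portier}, and is not covered. The results are asymptotic, and the choice of $n_0$ in finite samples remains to be studied.

\begin{appendices}

\section{Proof of Proposition \ref{prop:identity}}
\label{app:identity}

All estimates and parameters are affine equivariant. In Appendices \ref{app:identity} and \ref{app:consistency} we therefore take $\bmu=0$ and $\Sigma=I$, so that $\Gamma=B\Lambda B^\top$ and $B^\top B=I$.

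\begin{proof}
Every $\bm_b$ lies in the range of $\Gamma$. The first bundle is $s_1$, and each later bundle contains at most one slice that has not yet appeared. By induction every slice mean lies in the range of $\Gamma$. Hence $F=\Cov(\bx,g)=BS$ for a $K\times K$ matrix $S$. With $T=\tilde B^\top B$ we have
$$M=TS,\qquad G=T\Lambda T^\top,\qquad Q=S^\top S .$$
Both $T$ and $S$ are invertible, and $M^{-1}GM^{-\top}Q=S^{-1}\Lambda S$. Take $v_k$ to be the $k$th column of $S^{-1}$.
\end{proof}

\section{Proof of the $\sqrt n$ consistency}
\label{app:consistency}

We write $\bE_n$ for a sample average, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a vector indexed by observations, $\|\cdot\|_q$ is its unnormalized $\ell^q$ norm. The symbol $\lesssim$ hides factors that depend only on the constants in the assumptions. In the lemmas, $n$ is the size of the sample being used and $N=n\ell\min_hp_h$. The lemmas will be applied to the separate parts of the data.

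Call a bundle full if it consists of $\ell$ slices, and short otherwise. A full bundle has $nP_b\ge N$. For each $j=1,\ldots,L$ there are two short bundles with $j$ slices, and they have $nP_b\ge Nj/\ell$. Hence
\begin{equation}\label{short}
\frac1\ell\sum_{b\ \mathrm{short}}(nP_b)^{-1/2}\le4N^{-1/2}.
\end{equation}
For $Z\ge0$ write $\bE(Z|b)=\bE(Z|y\in b)$. Since $\sum_b\pi_b\bE(Z|b)=\bE Z$ and $\pi_b\bE(Z|b)\le\bE Z/\ell$, we get
\begin{equation}\label{all}
\sum_b\pi_b\bE(Z|b)(nP_b)^{-1/2}\le5N^{-1/2}\,\bE Z .
\end{equation}
Also, $\bm_b=B\,\bE(B^\top\bx|b)$. By Jensen's inequality, $\bE|\bm(y)|^4$ and $\bE\{\mathrm{tr}\,V(y)\}^2$ are therefore bounded.

We use two published bounds. Let $X\in\RR^d$ have second moment matrix $\Omega$, and suppose that $\bE(a^\top X)^4\le\kappa(a^\top\Omega a)^2$ for all $a$. By Oliveira \cite{Oliveira}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{oliveira}
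\bE_nXX^\top\succeq\big\{1-C\sqrt{\kappa(d+u)/n}\big\}\,\Omega .
\end{equation}
If in addition $\bE X=0$, $\Omega=I$ and $n\ge2d$, then by Tikhomirov \cite{Tikhomirov}, with probability at least $1-1/d$,
\begin{equation}\label{tikhomirov}
\|\bE_nXX^\top-I\|\le C\max_{i\le n}|X_i|^2/n+C\sqrt{\kappa d/n}\,\{1+\log^4(n/d)\}.
\end{equation}
In both bounds $C$ is an absolute constant.

\subsection{Many slices}

\begin{lemma}\label{lem:osir}
Assume (A1), (A2) and $N\to\infty$. Put $\hat\pi_b=n_b/(n\ell)$ and $\Delta=\sum_b\hat\pi_b(\bar\bx_b-\bm_b)(\bar\bx_b-\bm_b)^\top$. Then
\begin{equation}\label{decomp}
\hat\Gamma=\bE_n(\bm\bx^\top+\bx\bm^\top-V)+\Delta-\bar\bx\bar\bx^\top ,
\end{equation}
and $\bE\,c^\top\Delta c\lesssim1/N$ for every unit vector $c$. Moreover, $\|\Delta\|$, $\|\hat\Sigma-I\|$ and $\|\hat\Gamma-\Gamma\|$ are $o_P(1)$.
\end{lemma}

\begin{proof}
We have $\hat\Gamma=\sum_b\hat\pi_b\bar\bx_b\bar\bx_b^\top-\bar\bx\bar\bx^\top$. Expanding $\bar\bx_b$ around $\bm_b$ gives \eqref{decomp}. Next,
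$$\bE\,c^\top\Delta c\le\frac1{n\ell}\sum_b\bE\{(c^\top\bx)^2|b\}.$$
The full bundles contribute at most $1/N$. For the short ones use $\bE\{(c^\top\bx)^2|b\}\le\sqrt{\kappa/P_b}$ and \eqref{short}. They contribute at most $4\sqrt{\kappa/(nN)}$, and $N\le n$.

We have $\|\bE_n\bx\bx^\top-I\|=o_P(1)$. This follows from \eqref{tikhomirov} if $p>n^{1/4}$. Otherwise the expected squared Frobenius norm is at most $\kappa p^2/n\to0$. Further, $|\bar\bx|^2=O_P(p/n)$, and a variance calculation shows that the first term in \eqref{decomp} is within $O_P(\sqrt{p/n})$ of $\Gamma$ in Frobenius norm. It remains to bound $\|\Delta\|$. Since $\Delta\succeq0$ and $\mathrm{tr}(B^\top\Delta B)=O_P(1/N)$, it suffices to bound $c^\top\Delta c$ uniformly over unit vectors with $B^\top c=0$. These have $c^\top\bm_b=0$ for all $b$.

Fix $T>1$. Let $\psi_c$ be $c^\top\bx$ clipped to $[-T,T]$, and let $r_c=c^\top\bx-\psi_c$. For $\alpha\in[-1,1]^{H+L}$ let $\phi_\alpha(y)=\ell^{-1}\sum_{b\ni y}\alpha_b$. If $\bar\psi_{c,b}$ is the sample mean of $\psi_c$ in $b$, then $\sum_b\hat\pi_b|\bar\psi_{c,b}|=\sup_\alpha\bE_n\psi_c\phi_\alpha$. Since $r_c^2\le(c^\top\bx)^2-\psi_c^2$, Jensen's inequality gives
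\begin{equation}\label{clip}
c^\top\Delta c\le2\bE_n\{(c^\top\bx)^2-\psi_c^2\}+2T\sup_\alpha\bE_n\psi_c\phi_\alpha .
\end{equation}
The Rademacher complexity of $\{c^\top\bx\}$ is at most $\sqrt{p/n}$. That of $\{\phi_\alpha\}$ is at most $\sum_b\pi_b(nP_b)^{-1/2}\le5N^{-1/2}$. Use symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and $4\psi\phi=(\psi+\phi)^2-(\psi-\phi)^2$. They show that $(\bE_n-\bE)\psi_c^2$ and $(\bE_n-\bE)\psi_c\phi_\alpha$ are $o_P(1)$ uniformly in $c$ and $\alpha$. Finally,
$$\bE\{(c^\top\bx)^2-\psi_c^2\}\le\kappa/T^2,\qquad \bE\psi_c\phi_\alpha=-\bE r_c\phi_\alpha\le\kappa/T^3 .$$
So the right side of \eqref{clip} is at most $4\kappa/T^2+o_P(1)$ uniformly in $c$. Let $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:G}
Let $t=t(\bx)\in\RR^K$ satisfy $\bE|t|^4\lesssim1$, and put $\tau_b=\bE(t|b)$. If $N\ge\frac34\log n$, then the matrix \eqref{Ghat}, computed from $n$ observations, satisfies
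$$\hat G=\bE_n\Big\{\frac1\ell\sum_{b\ni y}(\tau_bt^\top+t\tau_b^\top-\tau_b\tau_b^\top)\Big\}-\bar t\,\bar t^\top+o_P(n^{-1/2}).$$
\end{lemma}

\begin{proof}
By polarization we may take $t$ scalar. If $n_b\ge2$, then, with sums over the observations in $b$,
$$\frac1{n_b-1}\sum_{i\ne j}t_it_j=\sum_i(2\tau_bt_i-\tau_b^2)+D_b,\qquad D_b=\frac1{n_b-1}\sum_{i\ne j}(t_i-\tau_b)(t_j-\tau_b).$$
Put $D_b=0$ if $n_b<2$. The remainder thus consists of $(n\ell)^{-1}\sum_bD_b$ and of the linear terms missing from bundles with $n_b=1$.

Given which observations fall in $b$, the variable $D_b$ has mean zero and second moment at most $4\bE(t^4|b)$. Also $\bP(n_b\ge2)\le\min(1,nP_b)\le(nP_b)^{1/2}$. For disjoint bundles, conditioning on membership in both shows that $\bE D_bD_{b'}=0$. Each bundle meets fewer than $2\ell$ bundles. By \eqref{all},
$$\bE\Big(\frac1{n\ell}\sum_bD_b\Big)^2\le\frac8n\sum_b\pi_b\bE(t^4|b)(nP_b)^{-1/2}\lesssim\frac1{n\sqrt N}.$$

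The missing terms have total expected absolute value at most
$$3\sum_b\pi_b\bE(t^2|b)(1-P_b)^{n-1}.$$
The full bundles contribute $\lesssim e^{-N}\le n^{-3/4}$. A short bundle contributes
$$\lesssim\ell^{-1}\sqrt{P_b}\,e^{-nP_b/2}\lesssim\ell^{-1}n^{-1/2}(nP_b)^{-1/2},$$
and by \eqref{short} these terms add up to $O((nN)^{-1/2})$.
\end{proof}

\subsection{Many predictors}

\begin{lemma}\label{lem:weights}
Suppose that $\bz_i^\top(\sum_j\bz_j\bz_j^\top)^{-1}\bz_i\le1/16$ for all $i$. Then the right side of \eqref{weights} defines a map $\Phi$ of $[1,2]^n$ into itself which is $\frac12$-Lipschitz in $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
Put $q_{ij}=\bz_i^\top(\sum_hw_h\bz_h\bz_h^\top)^{-1}\bz_j$. Then $\sum_jq_{ij}^2\le\sum_jw_jq_{ij}^2=q_{ii}\le1/16$, so $1\le\Phi_i\le5/4$. The Jacobian has entries $2w_iq_{ii}1_{\{i=j\}}-w_i^2q_{ij}^2$. Its absolute row and column sums are at most $1/2$, and hence so is its operator norm.
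\end{proof}

\begin{lemma}\label{lem:reg}
Assume (A1) and (A2). Let $g=g(y)\in\RR^K$ satisfy $\bE|g|^4\lesssim1$, and put $F=\Cov(\bx,g)$ and $e=g-\bE g-F^\top\bx$. With probability tending to one, all leverages are at most $1/16$. The weighted regression satisfies $\|\hat F-F\|=O_P(\sqrt{p/n})$ and, for $|a|\le1$,
\begin{align*}
a^\top(\hat F-F)&=\bE_n(a^\top\bx)e^\top+o_P(n^{-1/2}),\\
\frac1n\sum_iw_i\hat e_i\hat e_i^\top&=\bE_nee^\top+o_P(n^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Put $d=p+1$ and $\delta=2\delta_n$. In this proof $e$ and $e^\circ$ each denote a coordinate of the population residual or the zero variable, and $a\in\RR^d$ has $|a|\le1$. Both variables have bounded fourth moments.

\emph{Step 1: reductions.} Replace $\bz$ by zero when $|\bz|^2>\delta n$, leaving $e$ and $e^\circ$ unchanged. This event has probability $o(1/n)$, so the sample is unchanged with probability tending to one. Now $|\bz|^2\le\delta n$ and $\bE(c^\top\bz)^4\lesssim|c|^4$. By H\"older's inequality,
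\begin{equation}\label{trunc}
\|\bE\bz\bz^\top-I\|+|\bE\bz e|+|\bE\bz e^\circ|=o(n^{-1/2}).
\end{equation}

Call $S\subset[n]=\{1,\ldots,n\}$ good if $\sum_{i\in S}\bz_i\bz_i^\top\succeq\frac n4I$, and bad otherwise. Supersets of good sets are good. By \eqref{oliveira}, a given set with at least $n/3$ elements is bad with exponentially small probability. In a good set the leverages are at most $4\delta$, so for large $n$ it has its own weights $w$ solving \eqref{weights}. Define
$$A_S=\sum_{i\in S}w_i\bz_i\bz_i^\top,\qquad \theta_S=A_S^{-1}\Big(na+\sum_{i\in S}w_i\bz_ie_i\Big),$$
and put $\theta_S=0$ for bad $S$. Let $r(S)=(e_i-\bz_i^\top\theta_S)_{i\in S}$. If $Z$ has the rows $\bz_i^\top$ of a good set and $A\succeq Z^\top Z$, then
\begin{equation}\label{basic}
\|A^{-1}\|\le4/n,\qquad \|ZA^{-1}Z^\top\|\le1,\qquad \|A^{-1}Z^\top\|\le2/\sqrt n .
\end{equation}
With $\rho=1+\bE_ne^4$ this gives $|\theta_S|^4\lesssim\rho$ and $\|r(S)\|_2^4\lesssim n^2\rho$ for every $S$. If $S$ is bad, so is $S\setminus\{i\}$, and the latter event is independent of $e_i$. Hence $\bE\rho1_{\{S\text{ bad}\}}$ is exponentially small for $|S|\ge n/2$. Bad sets therefore add only exponentially small terms to the moment bounds in Steps 3 and 4, and we omit these terms.

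\emph{Step 2: deleting one observation.} Let $j\in S$ and suppose that $S'=S\setminus\{j\}$ is good. Primes will refer to $S'$. Keeping the weights of $S$, define
$$A_j=\sum_{i\in S'}w_i\bz_i\bz_i^\top,\qquad \theta_j=A_j^{-1}\Big(na+\sum_{i\in S'}w_i\bz_ie_i\Big).$$
By \eqref{weights}, $A_jA_S^{-1}\bz_j=(1-w_j\bz_j^\top A_S^{-1}\bz_j)\bz_j=\bz_j/w_j$. It follows that
\begin{equation}\label{loo}
\begin{gathered}
w_jA_S^{-1}\bz_j=A_j^{-1}\bz_j,\qquad \theta_S-\theta_j=A_j^{-1}\bz_j(e_j-\bz_j^\top\theta_j),\\
w_jr_j(S)=e_j-\bz_j^\top\theta_j .
\end{gathered}
\end{equation}
The vector $\theta_j$ still depends on $\bz_j$ through the weights, whereas $\theta'$ does not. To compare them, put $\omega_i=w_i-w_i'$ and $q_i=\bz_i^\top(A')^{-1}\bz_j$ for $i\in S'$. Set $q=0$ if $S'$ is bad. By \eqref{basic},
\begin{equation}\label{qbound}
\|q\|_4^2\le\|q\|_2^2\le4\delta,\qquad \bE_j\|q\|_4^4\lesssim n(\delta/n)^2=\delta^2/n ,
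\end{equation}
where $\bE_j$ integrates over observation $j$ only.

Let $\Phi$ be the map of Lemma \ref{lem:weights} for $S$. The Sherman--Morrison formula gives $|\Phi_i(w',w_j)-w_i'|\le8q_i^2$ for $i\in S'$. Therefore $\|\omega\|_2\le\frac12\|\omega\|_2+8\|q\|_4^2$, that is, $\|\omega\|_2\le16\|q\|_4^2$.

Let $Z$ have the rows of $S'$ and put $\tilde q=ZA_j^{-1}\bz_j$. Then $\tilde q-q=-ZA_j^{-1}Z^\top(\omega_iq_i)_i$, so $\|\tilde q\|_4\le\|q\|_4+\|\omega\|_2\|q\|_4\lesssim\|q\|_4$. Since $na+\sum_{S'}w_i'\bz_ir_i'=0$, we have $\theta_j-\theta'=A_j^{-1}\sum_{S'}\omega_i\bz_ir_i'$. H\"older's inequality and \eqref{basic} now give
\begin{equation}\label{compare}
\begin{gathered}
|\bz_j^\top(\theta_j-\theta')|=\Big|\sum_i\omega_i\tilde q_ir_i'\Big|\lesssim\|q\|_4^3\|r'\|_4,\\
|\theta_j-\theta'|\lesssim n^{-1/2}\|q\|_4^2\|r'\|_4 .
\end{gathered}
\end{equation}

\emph{Step 3: fourth moments.} Let $\sigma_\nu=\bE\|r(S)\|_4^4$ for $|S|=\nu$. By \eqref{loo} and \eqref{compare},
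$$|r_j(S)|\le|e_j-\bz_j^\top\theta'|+C\|q\|_4^3\|r'\|_4 .$$
Both $\theta'$ and $r'$ are independent of observation $j$. So the first term has bounded fourth moment, and by \eqref{qbound} the second has fourth moment $\lesssim\delta^6\sigma_{\nu-1}/n$. Summing over $j$ gives $\sigma_\nu\le Cn+\sigma_{\nu-1}/2$ for $\nu>\lceil n/2\rceil$ and large $n$. Since $\sigma_{\lceil n/2\rceil}\lesssim n^2$, we conclude that
\begin{equation}\label{fourth}
\sigma_\nu\lesssim n\qquad(\nu\ge n-2),
\end{equation}
uniformly in $a$. Condition on observation $j$ and apply this bound to $S'$, with $e=0$ and $a$ the direction of $\bz_j$. For $S=[n]$ we obtain
\begin{equation}\label{qfourth}
\bE\big(\|q\|_4^4\,\big|\,\text{observation }j\big)\lesssim|\bz_j|^4/n^3 .
\end{equation}

\emph{Step 4: size and stability.} Let $|S|\ge n-1$ and $\eta_i=e_i-\bz_i^\top a$. Then
$$\theta_S-a=A_S^{-1}\Big(na+\sum_{i\in S}\bz_i\eta_i\Big)+A_S^{-1}\sum_{i\in S}(w_i-1)\bz_i\eta_i .$$
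Here $\bE\bz\eta=-a+o(n^{-1/2})$, $\bE|\bz|^2\eta^2\lesssim d$, and $(w_i-1)^2\lesssim|\bz_i|^2/n$ by \eqref{weights}. With \eqref{basic}, this proves the first of the bounds
\begin{equation}\label{stable}
\bE|\theta_S-a|^2\lesssim d/n\le\delta,\qquad \bE|\theta_S-\theta_{S\setminus\{j\}}|^2\lesssim\delta/n .
\end{equation}
For the second, \eqref{loo} gives $|\theta_S-\theta_j|^2\lesssim(\delta/n)r_j(S)^2$, and $\bE r_j(S)^2\lesssim1$ by \eqref{fourth} and exchangeability. Also $\bE|\theta_j-\theta'|^2\lesssim\delta^2n^{-3/2}$ by \eqref{qbound}, \eqref{compare} and \eqref{fourth}.

\emph{Step 5: the expansion.} Take $S=[n]$. We claim that
\begin{equation}\label{claim}
\frac1n\sum_{j=1}^ne_j^\circ\bz_j^\top(\theta_j-a)=o_P(n^{-1/2}).
\end{equation}
With probability tending to one, all sets $[n]\setminus\{j\}$ are good. On this event replace $\theta_j-a$ by $v_j=\theta_{[n]\setminus\{j\}}-a$. By \eqref{compare}, \eqref{fourth}, \eqref{qfourth} and H\"older's inequality given observation $j$, the expected absolute error is
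$$\lesssim\bE\big\{|e^\circ|\,(|\bz|^4/n^3)^{3/4}\big\}\,n^{1/4}\lesssim d^{3/2}/n^2=o(n^{-1/2}).$$
By \eqref{trunc} and \eqref{stable}, we may also replace $e_j^\circ\bz_j$ by $\zeta_j=e_j^\circ\bz_j-\bE e^\circ\bz$. Note that $\bE(c^\top\zeta_j)^2\lesssim|c|^2$, so $\bE(v_j^\top\zeta_j)^2\lesssim\delta$. For $i\ne j$ put $v_{ij}=\theta_{[n]\setminus\{i,j\}}-a$. Integrating out observation $i$ or observation $j$, and then using \eqref{stable}, we get
$$\big|\bE(v_i^\top\zeta_i)(v_j^\top\zeta_j)\big|=\big|\bE\{(v_i-v_{ij})^\top\zeta_i\}\{(v_j-v_{ij})^\top\zeta_j\}\big|\lesssim\delta/n .$$
Hence $\bE(n^{-1}\sum_jv_j^\top\zeta_j)^2\lesssim\delta/n$, which proves \eqref{claim}.

Now take $e=0$, so that $\theta_j=nA_j^{-1}a$. By \eqref{loo}, the error of the fitted coefficients for the response with residual $e^\circ$ has inner product with $a$ equal to
$$a^\top A_S^{-1}\sum_jw_j\bz_je_j^\circ=\frac1n\sum_je_j^\circ\bz_j^\top\theta_j .$$
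Thus \eqref{claim} gives the first expansion. Next take $a=0$. Then $\theta_S$ is the coefficient error and $r_j(S)=\hat e_j$. The normal equations and \eqref{loo} give
$$\sum_jw_j\hat e_j^\circ\hat e_j=\sum_jw_je_j^\circ\hat e_j=\sum_je_j^\circ(e_j-\bz_j^\top\theta_j),$$
and \eqref{claim} gives the second expansion. The norm bound follows from \eqref{stable}.
\end{proof}

\subsection{Eigenvalues and directions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u=B^\top\bx$, $f=B^\top\bm(y)$ and $e=f-\Lambda u$. Then $\bE f=0$ and $\Cov(\bx,f)=\Gamma B=B\Lambda$.

We first show that $t$ and $g$ approach $u$ and $f$. The first part of the data satisfies (A2) with $\delta_nn/n_0$ in place of $\delta_n$, and $n_0N/n\to\infty$. By Lemma \ref{lem:osir} and the eigenvalue gaps, $\|\tilde B-B\|=o_P(1)$ after a choice of column signs. These signs do not affect the final estimates. Also $|\tilde\bmu|=o_P(1)$. Hence $t-u\to0$ in $L^4$, in probability. Here and below, $L^q$ norms refer to a new observation, given the first two parts.

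Condition on the first part and let $\tau_b=\bE(t|b)$. If $n_b$ counts the observations of the second part in $b$, then
$$\bE|\gamma_b-\tau_b|^4\lesssim\bE(|t|^4|b)\,\bE(1+n_b)^{-1}\le\bE(|t|^4|b)(n_0P_b)^{-1/2}.$$
By \eqref{all}, $\sum_b\pi_b|\gamma_b-\tau_b|^4=o_P(1)$. By Jensen's inequality,
\begin{equation}\label{tau}
\sum_b\pi_b|\tau_b-B^\top\bm_b|^4\le\bE|t-u|^4=o_P(1).
\end{equation}
Another use of Jensen's inequality shows that $g-f\to0$ in $L^4$, in probability. Consequently $\|F-B\Lambda\|=o_P(1)$, the population residual of $g$ approaches $e$ in $L^4$, and
\begin{equation}\label{base}
(G,M,Q,a^\top F)=(\Lambda,\Lambda,\Lambda^2,a^\top B\Lambda)+o_P(1).
\end{equation}

Now condition on the first two parts, and apply Lemmas \ref{lem:G} and \ref{lem:reg} to the third. Together with the usual expansion of a sample covariance, they write the errors of $\hat G$, $\hat M$, $\hat Q$ and $a^\top\hat F$ as centered averages plus $o_P(n^{-1/2})$. By \eqref{tau} and the $L^4$ convergence above, the averaged functions differ by $o_P(1)$ in $L^2$ from
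\begin{equation}\label{dots}
\begin{gathered}
\dot G=fu^\top+uf^\top-B^\top VB,\qquad \dot M=uf^\top,\\
\dot Q=ff^\top-ee^\top=fu^\top\Lambda+\Lambda ue^\top,\qquad a^\top\dot F=(a^\top\bx)e^\top .
\end{gathered}
\end{equation}
By Chebyshev's inequality we may replace them by the functions in \eqref{dots}. These are nonrandom and have bounded variances. As $n_0=o(n)$, we may also average them over all $n$ observations.

Consider the map in \eqref{small} which sends $(G,M,Q,a^\top F)$ to the $k$th eigenvalue and $a^\top Fv_k$. By (A1), it has bounded first and second derivatives on a neighborhood of fixed radius of $(\Lambda,\Lambda,\Lambda^2,a^\top B\Lambda)$. By Proposition \ref{prop:identity}, its value at the left side of \eqref{base} is exactly $(\lambda_k,a^\top\beta_k)$. It remains to compute its derivative at $(\Lambda,\Lambda,\Lambda^2,a^\top B\Lambda)$ in the direction \eqref{dots}.

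Holding $\Lambda$ fixed, let $W=\Lambda M^{-1}GM^{-\top}Q\Lambda^{-1}$, which has the eigenvector $\chi=\Lambda v_k$. At the point in question, $W=\Lambda$ and $\chi$ is the $k$th coordinate vector. We have $\dot W=\dot G-\dot M-\dot M^\top+\dot Q\Lambda^{-1}$, so
$$\dot W_{jk}=f_ju_k+\frac{\lambda_j}{\lambda_k}u_je_k-\beta_j^\top V\beta_k
=\beta_j^\top\Psi_k\beta_k-\frac{\lambda_k-\lambda_j}{\lambda_k}u_je_k .$$
The derivative of the eigenvalue is $\dot W_{kk}=\xi_k$. For $j\ne k$ we have $\dot\chi_j=\dot W_{jk}/(\lambda_k-\lambda_j)$. The normalization gives
$$\dot\chi_k=-\frac{\dot Q_{kk}}{2\lambda_k^2}=-\frac{u_ke_k}{\lambda_k}-\frac{u_k^2}2 .$$
The derivative of $Fv_k$ is $\bx e_k/\lambda_k+B\dot\chi$. Its coefficient on $\beta_k$ is $-u_k^2/2$. Its coefficient on $\beta_j$, $j\ne k$, is $\beta_j^\top\Psi_k\beta_k/(\lambda_k-\lambda_j)$; for $j>K$ this holds because $\beta_j^\top\Psi_k\beta_k=(\beta_j^\top\bx)e_k$. After centering, this is $\Upsilon_k$, which proves \eqref{exp1} and \eqref{exp2}.

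Finally, the eigenvector in \eqref{small} is within $O_P(n^{-1/2})$ of the one in Proposition \ref{prop:identity}, and $\|\hat F-F\|=O_P(\sqrt{p/n})$. This gives the norm bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Drop the index $k$. Put $\varepsilon^2=p/n+1/N$, $U=\hat\Sigma-I$ and $E=\hat\Gamma-\Gamma-\lambda U$. By Lemma \ref{lem:osir}, $\|E\|+\|U\|=o_P(1)$ and
\begin{equation}\label{E}
E=(\bE_n-\bE)\Psi+\Delta-(1-\lambda)\bar\bx\bar\bx^\top .
\end{equation}
For a nonrandom bounded vector $c$, we have $\bE|\Psi c|^2+\bE|\bx\bx^\top c|^2\lesssim p$ and $|\Delta c|^2\le\|\Delta\|\,c^\top\Delta c$. Hence $|Ec|+|Uc|=O_P(\varepsilon)$.

Rescale $\hat\beta$ to the form $\beta+h$ with $h\perp\beta$. By the eigenvalue gaps, $|h|=o_P(1)$. Let $R=\sum_{j\ne k}\beta_j\beta_j^\top/(\lambda-\lambda_j)$, so that $\|R\|\le1/c_0$. Multiplying the eigenvalue equation by $\beta^\top$ and by $R$ gives
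\begin{gather*}
(\hat\lambda-\lambda)\{1+\beta^\top U(\beta+h)\}=\beta^\top E(\beta+h),\\
h=RE(\beta+h)-(\hat\lambda-\lambda)R\{h+U(\beta+h)\}.
\end{gather*}
Thus $|\hat\lambda-\lambda|+|h|=O_P(\varepsilon)$. Substituting this back, and using $c=\beta$ and $c=Ra$, we find
$$\hat\lambda-\lambda=\beta^\top E\beta+O_P(\varepsilon^2),\qquad a^\top h=a^\top RE\beta+O_P(\varepsilon^2).$$
The squared normalizing factor is $(\beta+h)^\top\hat\Sigma(\beta+h)=1+\beta^\top U\beta+O_P(\varepsilon^2)$. Now insert \eqref{E} and $U=\bE_n\bx\bx^\top-I-\bar\bx\bar\bx^\top$. Since $\Delta\succeq0$, the Cauchy--Schwarz inequality gives $c^\top\Delta\beta=O_P(1/N)$. Also $|\bar\bx|^2=O_P(p/n)$. The result follows.
\end{proof}

Both terms of this remainder are attained already for $L=0$ and $K=1$. First let $p=1$, and take an even number $H\to\infty$ of equally likely slices satisfying (A3). Let $x=(\iota(y)+\epsilon)/\sqrt2$, where $\iota$ is $1$ on half of the slices and $-1$ on the others, and $\epsilon$ is standard normal and independent of $y$. Since $\hat\lambda_1=\hat\Gamma/\hat\Sigma$, \eqref{decomp} shows that the remainder is $\Delta(1+o_P(1))+O_P(1/n)$. Given the responses, $2n\Delta$ is chi-squared with one degree of freedom for each nonempty slice. The remainder is therefore $(1+o_P(1))/(2N)$.

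Next let $\bx$ be standard normal, with $p\to\infty$ and $p=o(n)$. Let $y=x_1$, and take two slices cut at zero. Then $\hat\lambda_1$ is the squared multiple correlation $R_p^2$ of $\mathrm{sign}(y)$ with $\bx$. Let $R_1^2$ be the same quantity for $x_1$ alone, whose remainder is $O_P(1/n)$. By rotational invariance, $(1-R_p^2)/(1-R_1^2)$ has the $\mathrm{Beta}(\frac{n-p-1}2,\frac{p-1}2)$ distribution. So the remainder is $(1-2/\pi+o_P(1))p/n$.

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of (a)]
We let $y$ take one fixed value in each slice and set
$$\bP(x=\pm1,\ y\in s_h)=\frac{q_h\pm r_h}{2H}.$$
Form $J=\lfloor H/(5\ell)\rfloor$ consecutive cells, each made of five blocks of $\ell$ slices. For large $n$, $J\ge H/(10\ell)$. Cell $j$ has a parameter $\theta_j\in[0,\frac12]$. On its second block put $(q_h,r_h)=(1+\theta_j,\frac14)$, and on its fourth block put $(q_h,r_h)=(1-\theta_j,-\frac14)$. Call these blocks active. On all other slices put $(q_h,r_h)=(1,0)$. Then $x$ is uniform on $\{-1,1\}$, the slice probabilities are in the required range, and every cell has probability $5\ell/H$.

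A bundle meets at most one active block. An active block is met in exactly $i$ slices by $c_i$ bundles, where $c_i=2$ for $1\le i<\ell$ and $c_\ell=1$. All these bundles are full. Hence $\lambda_1=\Gamma=\sum_{j=1}^J\varphi(\theta_j)$, where
$$\varphi(\theta)=\frac1{16H}\sum_{i=1}^\ell c_i\Big(\frac i\ell\Big)^2\Big\{\frac1{1+i\theta/\ell}+\frac1{1-i\theta/\ell}\Big\}.$$
On $[0,\frac12]$ we have $\varphi\le\ell/H$ and, for every even $D\ge0$,
\begin{equation}\label{deriv}
\varphi^{(D)}(\theta)\ge\frac{D!}{16H}\sum_{i=1}^\ell\Big(\frac i\ell\Big)^{D+2}\ge\frac{D!\,\ell}{16H(D+3)}.
\end{equation}
The case $D=0$ gives $\lambda_1\ge1/480$. So all these distributions belong to $\mathcal P_n$.

Let $D$ be the largest even integer not exceeding $\frac\varepsilon3\log n$. Let $\nu_0$ put mass $2^{1-D}\binom Di$ at $i/(2D)$ for even $i\in\{0,\ldots,D\}$, and let $\nu_1$ do the same for odd $i$. Integration against $\nu_0-\nu_1$ is $2^{1-D}$ times a finite difference of order $D$. So the two probability measures agree on polynomials of degree less than $D$. Consider the two priors under which the $\theta_j$ are i.i.d.\ from $\nu_0$ or from $\nu_1$. By the mean value theorem for finite differences and \eqref{deriv}, the prior means of $\lambda_1$ differ by at least
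$$J\,2^{1-D}(2D)^{-D}\frac{D!\,\ell}{16H(D+3)}\ge\frac{(4e)^{-D}}{80(D+3)}.$$
This exceeds $4n^{-\varepsilon}$ for large $n$, because $\log(4e)<3$. Under either prior, the variance of $\lambda_1$ is at most $J(\ell/H)^2=O(n^{-1}\log n)$. So $\lambda_1$ is within $n^{-\varepsilon}$ of its prior mean with probability tending to one.

The likelihood of a sample is a product over cells, times a factor free of the parameters. The factor of cell $j$ is a polynomial in $\theta_j$ whose degree is at most the number of observations in that cell. Hence the two mixtures give the same probability to every sample with fewer than $D$ observations in each cell. The expected cell count is $\bar n=5n\ell/H\le5C_\varepsilon^{-1}\log n$, and $J\bar n\le n$. The total variation distance between the mixtures is therefore at most
$$J\,\frac{\bar n^D}{D!}\le n\Big(\frac{e\bar n}{D-1}\Big)^{D-1}\le n\Big(\frac{20e}{\varepsilon C_\varepsilon}\Big)^{(\varepsilon/4)\log n}$$
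for large $n$ and $C_\varepsilon>20e/\varepsilon$. This tends to zero if $C_\varepsilon$ is large enough.

Given an estimator $T_n$, select the prior whose mean of $\lambda_1$ is nearer to $T_n$. The two error probabilities of this test sum to at least $1-o(1)$. Outside an event of vanishing probability, an error implies $|T_n-\lambda_1|\ge n^{-\varepsilon}$. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $q=\lfloor cn\rfloor\le p-1$, where $c>0$ is a small constant. Let $y$ be uniform on $\{-1,1\}$, with one slice for each value. Write $\bx=(x_1,\bx',\bx'')$ with $\bx'\in\RR^q$. Given $y$, let $\bx$ be normal with identity covariance and mean $(0,y\theta,0)$, where $\theta\in\{\pm q^{-1/2}\}^q$. These distributions satisfy the stated conditions with $K=1$, $\beta_1=(0,\theta/\sqrt2,0)$ and $\lambda_1=1/(2\ell)$. For the first coordinate vector $a$ we have $a^\top\beta_1=0$ and
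$$a^\top\Upsilon_1=x_1\big(\sqrt2\,y-\theta^\top\bx'/\sqrt2\big).$$

Suppose that an estimator satisfies \eqref{exp2} along every sequence of parameters. Then it does so uniformly in $\theta$. Give $\theta$ the uniform prior, and let $\theta^*$ be a second, conditionally independent draw from the posterior. The data have the same joint law with $\theta^*$ as with $\theta$, so the expansion holds for both. Subtracting the two expansions gives
\begin{equation}\label{contra}
\frac1{\sqrt n}\sum_{i=1}^nx_{i1}(\theta-\theta^*)^\top\bx_i'=o_P(1).
\end{equation}
The posterior does not involve the $x_{i1}$. Given all other variables, the left side of \eqref{contra} is thus centered normal with variance $\bE_n\{(\theta-\theta^*)^\top\bx'\}^2$. If $c$ is small, \eqref{oliveira} shows that this variance is at least $|\theta-\theta^*|^2/2$ with probability tending to one.

The pairs $(\theta_j,\theta_j^*)$ are i.i.d.\ over $j$. The sufficient statistic for $\theta_j$ is normal with variance one and mean $\pm\sqrt{n/q}$, and $n/q\to1/c$. So $\bP(\theta_j\ne\theta_j^*)$ tends to a positive constant. By the law of large numbers, $|\theta-\theta^*|^2$ tends to a positive constant in probability. This contradicts \eqref{contra}.
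\end{proof}

\end{appendices}

\end{document}
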